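# The role of p in the global convergence of the generalized Fischer-Burmeister neural network for linear complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the steepest descent neural network built from $\phi_p(a,b)=\|(a,b)\|_p-(a+b)$ for the linear complementarity problem with data $(M,q)$, without assuming bounded level sets. If $M$ is positive semidefinite and $p\ge\|M\|^2$, then every trajectory converges exponentially to a solution when one exists, and otherwise produces a certificate of infeasibility. This condition on $p$ is best possible up to an absolute constant, even for linear programs with two variables. Under it, and for feasible problems, the transient from an initial state of large norm $R$ lasts $O(R^{p+1})$, and this exponent is sharp. At the other end of the range of $p$, for every feasible problem with a row sufficient matrix, the region of convergence contains a ball of radius $\exp(c/(p-1))$ when $p$ is close to 1. This is sharp up to the problem-dependent constant $c$. For nonlinear monotone problems, we show that no condition on $p$ and the Lipschitz constant can guarantee global convergence.

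**Key words.** Complementarity problem, neural network, generalized Fischer-Burmeister function, global convergence, unbounded level sets.

## 1 Introduction

The nonlinear complementarity problem (NCP) for a continuously differentiable mapping $F:\mathbb R^n\to\mathbb R^n$ asks for a point $x$ with

$$x\ge0,\qquad F(x)\ge0,\qquad x^TF(x)=0. \tag{1}$$

When $F(x)=Mx+q$, it is the linear complementarity problem (LCP). The LCP with a positive semidefinite, not necessarily symmetric, matrix includes linear and convex quadratic programming.

For $p\in(1,\infty)$, the generalized Fischer-Burmeister (FB) function [6, 10, 17] and its merit function are given by

$$\phi_p(a,b)=\|(a,b)\|_p-(a+b),\qquad \psi_p=\tfrac12\phi_p^2,\qquad \Psi_p(x)=\sum_{i=1}^n\psi_p(x_i,F_i(x)). \tag{2}$$

The function $\Psi_p$ is continuously differentiable, and its zeros are the solutions of (1). Chen, Ko and Pan [5] proposed the neural network

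$$\dot x(t)=-\nabla\Psi_p(x(t)),\qquad x(0)=x_0, \tag{3}$$

where we have absorbed their scaling factor into the time variable. The case $p=2$ is due to Liao, Qi and Qi [14]; see [8] for linear and quadratic programs. Experiments with descent methods had suggested that a large $p$ improves the rate of convergence and a small $p$ improves global convergence. The paper [5] asks whether the network behaves in the same way. It addresses the rate by a local estimate and simulations, and leaves the global question unanswered. Parameters of other families of NCP-functions are compared numerically in [1].

The obstacle is that trajectories may be unbounded. Stationary points of the merit function solve (1) when $F$ is monotone [12] or a $P_0$-function [6, 9]. However, the convergence theorems in [5, 14] need a bounded trajectory or a bounded level set. For the LCP, all level sets are bounded only if $M$ is an $R_0$-matrix [17], and the matrix of a linear program never is.

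There are ways around this obstacle that change the method. The penalized FB function has bounded level sets for strictly feasible monotone problems [3]. Projection-type methods converge for solvable monotone problems [16]. Liu and Hu [15] recently proved global convergence of a different FB-based dynamical system for strongly convex programs with affine constraints and a unique KKT pair. These results do not decide whether (3) converges, or how this depends on $p$.

In this paper we answer these questions for the LCP.

- **Large $p$.** If $M$ is positive semidefinite and $p\ge\|M\|^2$, then from every initial state the network either converges to a solution or certifies infeasibility (Theorem 4.1). No strict feasibility, regularity or boundedness of the solution set is needed. For every $p$, convergence fails for a solvable linear program with $\|M\|\le404\sqrt p$ (Theorem 5.1).
- **Small $p$.** If $M$ is row sufficient and the LCP is feasible, then for $p$ near 1 the network converges from all initial states of norm at most $\exp(c/(p-1))$ (Theorem 4.2). This is sharp up to $c$ (Theorem 5.1).
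- **Speed.** For row sufficient $M$, convergent trajectories have an exponential rate of at least $c(2-2^{1/p})^2$, with $c$ independent of $p$ (Proposition 3.1). In the feasible case of Theorem 4.1, the exponential phase begins within time $O((1+\|x_0\|)^{p+1})$. Both orders are attained (Example 5.1).

Theorem 5.2 shows that the first result does not extend to nonlinear monotone mappings.

The proofs use stationary sequences, which were studied for merit functions in [11], and Łojasiewicz's method of bounding the length of a trajectory by a gradient inequality [13]. The idea of reading an infeasibility certificate from divergent iterates is familiar from splitting methods [2]. Our main step, Lemma 3.3, compares the radial speed of a divergent trajectory with its speed in one fixed direction. This confines the trajectory to a cone that narrows as $p$ grows.

Throughout, $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, and minima and maxima of vectors are componentwise. The letters $c,C$ denote positive constants that may change from line to line. We put
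$$\sigma_p=2-2^{1/p},\qquad \kappa_p=1-1/p.$$

## 2 Preliminaries

**Definition 2.1** A matrix $M$ is *row sufficient* [7] if $v_i(M^Tv)_i\le0$ for all $i$ implies $v_i(M^Tv)_i=0$ for all $i$.

Positive semidefinite matrices and $P$-matrices are row sufficient. For a positive semidefinite $M$, define
$$Z=\ker(M+M^T)=\{h: h^TMh=0\},\qquad \nu(M)=\max\{\|Mh\|:h\in Z,\ \|h\|\le1\}.$$
Then $\nu(M)\le\frac12\|M-M^T\|\le\|M\|$.

**Definition 2.2** The LCP is *feasible* if $\bar x\ge0$ and $M\bar x+q\ge0$ for some $\bar x$. A *certificate of infeasibility* is a vector $d$ with $d\ge0$, $M^Td\le0$ and $q^Td<0$.

A feasible problem has no certificate, since it would give $d^T(M\bar x+q)<0$.

The next lemma collects properties of $\psi_p$. Parts (a) and (b) are essentially known [5, 6]. Since $\psi_p$ is symmetric, each statement also holds with the two arguments exchanged.

**Lemma 2.1** *Let $(u,v)=\nabla\psi_p(a,b)$ and $r=\min\{a,b\}$.*

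**(a)** *We have $\sigma_p|r|\le|\phi_p|\le4|r|$, $\ \max\{|u|,|v|\}\le8|r|$, $\ u^2+v^2\ge\sigma_p^2\psi_p$, and $au+bv=2\psi_p$.*

**(b)** *The numbers $u,v,r$ are all positive, all negative or all zero. If $|v|>|u|$, then $b<a$.*

**(c)** *If $a>0$ and $\tau=|b|/a\le1$, then*
$$\psi_p=\tfrac12b^2(1+e_1),\qquad v=b(1+e_2),\qquad u=\kappa_p\,b\,\tau^p(1+e_3),\qquad |e_j|\le3\tau^{p-1}.$$

**(d)** *The gradient $\nabla\psi_p$ is uniformly continuous on each set $\{\psi_p\le C\}$.*

**Proof.** Everything vanishes at the origin. Elsewhere, let $N=\|(a,b)\|_p$, $\xi=\operatorname{sgn}(a)(|a|/N)^{p-1}$ and $\zeta=\operatorname{sgn}(b)(|b|/N)^{p-1}$. Then

$$u=-\phi_p\,(1-\xi),\qquad v=-\phi_p\,(1-\zeta),\qquad -\phi_p=(1-\xi)a+(1-\zeta)b. \tag{4}$$

The function $\phi_p(\cdot,b)$ is nonincreasing. For $a\ge b$, its value therefore lies between $\phi_p(b,b)=2^{1/p}|b|-2b$ and its limit $-b$. This gives the bounds on $|\phi_p|$ and shows that $-\phi_p$ has the sign of $r$. Hölder's inequality gives $\xi+\zeta\le2^{1/p}$. Also $1-\xi$ and $1-\zeta$ lie in $(0,2]$ when $r\ne0$, and $\zeta<\xi$ implies $b<a$. Parts (a) and (b) now follow from (4).

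For (c), use (4) together with
$$0\le N-a\le|b|\tau^{p-1},\qquad |\zeta|\le\tau^{p-1},\qquad \frac{\kappa_p\tau^p}{1+\tau^p}\le 1-\xi=1-(1+\tau^p)^{-\kappa_p}\le\kappa_p\tau^p.$$

For (d), $r$ is bounded on the given set. Outside a compact set, it is therefore contained in two half-strips along the positive axes. By (c), $\nabla\psi_p-(0,b)$ tends to zero at infinity on one of them, and $\nabla\psi_p-(a,0)$ does so on the other. □

A *trajectory* is any maximal solution of (3). We never use uniqueness of trajectories, so the case $p<2$ needs no separate treatment. Along a trajectory,

$$\frac{d}{dt}\Psi_p(x(t))=-\|\nabla\Psi_p(x(t))\|\,\|\dot x(t)\|=-\|\dot x(t)\|^2. \tag{5}$$

Hence $\|x(t)-x_0\|^2\le t\,\Psi_p(x_0)$, and every trajectory is defined on $[0,\infty)$. We call $\Psi_p$ the *energy*.

## 3 Energy function of the neural network

In Sections 3 and 4, $F(x)=Mx+q$. To each $x$ we associate
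$$y=Mx+q,\qquad r=\min\{x,y\},\qquad (u_i,v_i)=\nabla\psi_p(x_i,y_i),\qquad g=(u,v)\in\mathbb R^{2n},$$
so that $\nabla\Psi_p(x)=u+M^Tv$. Let $\mathcal N=\{(\hat u,\hat v):\hat u+M^T\hat v=0\}$. Then

$$\hat u^Tx+\hat v^Ty=q^T\hat v\qquad\text{for all }(\hat u,\hat v)\in\mathcal N\text{ and all }x. \tag{6}$$

Row sufficiency says that an element of $\mathcal N$ with $\hat u_i\hat v_i\ge0$ for all $i$ has $\hat u_i\hat v_i=0$ for all $i$.

We begin with a gradient inequality in which some complementarity conditions may be replaced by equations.

**Lemma 3.1** *Let $M$ be row sufficient, let $I,J$ be disjoint index sets, and let $w\in\mathbb R^n$ vanish outside $I\cup J$. Define*
$$(\tilde r_i,\tilde u_i,\tilde v_i)=\begin{cases}(y_i-w_i,\ 0,\ y_i-w_i),&i\in I,\\ (x_i-w_i,\ x_i-w_i,\ 0),&i\in J,\\ (r_i,\ u_i,\ v_i),&\text{otherwise},\end{cases}$$
*and $\tilde g=(\tilde u,\tilde v)$. There is $\delta\in(0,1]$, independent of $p$, such that $\|\tilde u+M^T\tilde v\|\ge\delta\|\tilde g\|$ whenever $\|\tilde r\|\le\delta$ or $\|\tilde g\|\ge1/\delta$.*

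**Proof.** Suppose not. Then there are points $x^k$ and exponents $p_k$ along which $\tilde g/\|\tilde g\|$ tends to a unit vector $(\hat u,\hat v)\in\mathcal N$, and either $\tilde r\to0$ or $\|\tilde g\|\to\infty$. By Lemma 2.1(b) and row sufficiency, $\hat u_i\hat v_i=0$ for all $i$.

If $\hat v_i\ne0$, then $i\notin J$ and $|\tilde v_i|>|\tilde u_i|$ for large $k$. By Lemma 2.1(a) and (b), $\tilde r_i$ equals $y_i-w_i$, has the sign of $\hat v_i$, and satisfies $|\tilde r_i|\ge|\tilde v_i|/8$. The symmetric statement holds if $\hat u_i\ne0$. Thus (6) gives, for large $k$,
$$\sum_i(|\hat u_i|+|\hat v_i|)\,|\tilde r_i|=q^T\hat v-(\hat u+\hat v)^Tw.$$
The left side is positive and tends to $0$ or to $\infty$. The right side is constant, a contradiction. □

From now on, $\delta$ denotes the constant for $I=J=\emptyset$. Put $\gamma_0=(\delta\sigma_p)^2/2$ and $\gamma_1=(\delta\sigma_p)^{-2}$. Lemmas 2.1(a) and 3.1 give

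$$\|\nabla\Psi_p(x)\|\ge\delta\sigma_p\sqrt{\Psi_p(x)}\qquad\text{if }\Psi_p(x)\le\gamma_0\text{ or }\Psi_p(x)\ge\gamma_1. \tag{7}$$

By (5), an arc of a trajectory that starts at $x$ and stays in one of these two regions has length at most $2\sqrt{\Psi_p(x)}/(\delta\sigma_p)$, and the energy decays exponentially along it. In particular, if $\Psi_p(x(T))\le\gamma_0$, then the remaining length is at most $\sqrt2$, and $x(t)$ converges to a solution $x^*$ with

$$\|x(t)-x^*\|\le\sqrt2\,\exp\!\big(-\tfrac12\delta^2\sigma_p^2(t-T)\big),\qquad t\ge T. \tag{8}$$

Next we describe the sequences along which the gradient tends to zero.

**Lemma 3.2** *Let $M$ be row sufficient. There is a finite set $G\subset\mathcal N$, independent of $p$, with the following property. If $p$ is fixed and $\nabla\Psi_p(x^k)\to0$, then $g(x^k)$ is bounded. If moreover $g(x^k)\to g^*=(u^*,v^*)$, then $g^*\in G$, the sets $I=\operatorname{supp}v^*$ and $J=\operatorname{supp}u^*$ are disjoint, and with $w=u^*+v^*$,*
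$$r(x^k)\to w,\qquad \Psi_p(x^k)\to\tfrac12\|w\|^2,\qquad x_i^k\to+\infty\ \ (i\in I),\qquad y_i^k\to+\infty\ \ (i\in J).$$

**Proof.** Lemma 3.1 shows that $g(x^k)$ is bounded. By Lemma 2.1(a), so is $r(x^k)$. The limit $g^*$ lies in $\mathcal N$, and row sufficiency gives $u_i^*v_i^*=0$.

Fix $i$. Every subsequence has a further subsequence along which either $(x_i^k,y_i^k)$ converges, or one coordinate tends to $+\infty$ while the other stays bounded. In the first case, $u_i^*v_i^*=0$ and Lemma 2.1(b) give $u_i^*=v_i^*=0=\lim r_i$. If $x_i^k\to+\infty$, Lemma 2.1(c) gives $u_i^*=0$, $r_i\to v_i^*$ and $\psi_p\to\frac12(v_i^*)^2$. The remaining case is symmetric. This proves the stated limits.

Let $G$ consist of those $g^\circ\in\mathcal N$ such that $\hat g^Tg^\circ=q^T\hat v$ for every $\hat g=(\hat u,\hat v)\in\mathcal N$ with $\operatorname{supp}\hat g\subset\operatorname{supp}g^\circ$. Passing to the limit in (6) shows that $g^*\in G$. If two elements of $G$ have the same support, then taking $\hat g$ to be their difference shows that they are equal. Hence $G$ is finite. □

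Let $\Gamma=\{\frac12\|g^\circ\|^2:g^\circ\in G\}$, and let $\gamma$ be the smallest positive element of $\Gamma\cup\{1\}$. Like $\delta$, the number $\gamma$ depends only on $(M,q)$.

**Proposition 3.1** *Let $M$ be row sufficient and $p>1$. Every trajectory satisfies one of the following.*

**(a)** *It converges to a solution $x^*$, and $\|x(t)-x^*\|=O(\exp(-\frac12\delta^2\sigma_p^2t))$.*

**(b)** *It is unbounded, and $\Psi_p(x(t))\ge\gamma$ for all $t$.*

**Proof.** By (5), $\nabla\Psi_p(x(t_k))\to0$ for some $t_k\to\infty$. By Lemma 3.2, we may assume that $g(x(t_k))\to g^*\in G$. If $g^*=0$, the energy tends to zero and (8) applies. Otherwise $\|x(t_k)\|\to\infty$, and the energy decreases to $\frac12\|g^*\|^2\ge\gamma$. □

The following lemma is the key to excluding case (b).

**Lemma 3.3** *Let $M$ be positive semidefinite and let $p>1$ be fixed. Suppose that $\nabla\Psi_p(x^k)\to0$ and $g(x^k)\to g^*=(u^*,v^*)\ne0$. Then $v^*\in Z\setminus\{0\}$. Put*
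$$h=-v^*/\|v^*\|,\qquad \theta=(1+\|Mh\|^2)^{1/p}.$$
*There is $c>0$ such that (a)–(c) hold at $x=x^k$ for large $k$, and (d) holds as well.*

**(a)** $-h^T\nabla\Psi_p(x)\ge c\|x\|^{-p}$.

**(b)** $\|\nabla\Psi_p(x)\|\ge c\,\big|\Psi_p(x)-\frac12\|g^*\|^2\big|^{p/(p-1)}$.

**(c)** $-x^T\nabla\Psi_p(x)/\|x\|\le-\theta\,h^T\nabla\Psi_p(x)+o(\|\nabla\Psi_p(x)\|)$.

**(d)** *Every accumulation point $d$ of $x^k/\|x^k\|$ satisfies $d\in Z$, $d\ge0$, $M^Td\le0$ and*
$$q^Td=-\|v^*\|\,\big(h^Td+(Mh)^TMd\big).$$

**Proof.** We have $(v^*)^TMv^*=-(u^*)^Tv^*=0$. Hence $v^*\in Z$ and $u^*=Mv^*$, which also shows that $v^*\ne0$. Let $I,J,w$ be as in Lemma 3.2, and put
$$K=I\cup J,\qquad z=\max\{x,y\},\qquad \tau_i=|w_i|/z_i\ \ (i\in K),\qquad S=\sum_{i\in K}w_i^2\tau_i^p.$$
Let $f_i=u_i$ if $x_i\ge y_i$, and $f_i=v_i$ otherwise. By Lemma 2.1(c),

$$f_i=\kappa_pz_i^{-p}\big(w_i|w_i|^p+o(1)\big)\qquad\text{whenever }z_i\to\infty. \tag{9}$$

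(a) Since $Mv^*=u^*$,

$$-\|v^*\|\,h^T\nabla\Psi_p=(v^*)^Tu+(u^*)^Tv=\sum_{i\in K}w_if_i=(\kappa_p+o(1))\,S. \tag{10}$$

Jensen's inequality for the convex function $s\mapsto s^{-p/2}$ gives

$$S\ge\sum_{i\in I}(v_i^*)^2\Big(\frac{x_i^2}{(v_i^*)^2}\Big)^{-p/2}\ge\|v^*\|^{p+2}\|x\|^{-p}. \tag{11}$$

Together, (10) and (11) prove (a).

(b) Let $E=\max_{i\in K}\tau_i^{p-1}$. By (10), $E=O(\|\nabla\Psi_p\|^{(p-1)/p})$. Form $\tilde r$ and $\tilde g$ from $I,J,w$ as in Lemma 3.1. For large $k$ we have $\tilde r=r-w\to0$, and Lemma 2.1(c) gives $\tilde g=g-g^*+O(E)$. Since $g^*\in\mathcal N$, Lemma 3.1 yields
$$\|\tilde g\|=O(\|\nabla\Psi_p\|+E).$$
By (6), $\sum_{i\in K}w_ir_i$ is constant for large $k$, so it equals its limit $\|w\|^2=\|g^*\|^2$. Therefore $\sum_{i\in K}w_i\tilde r_i=0$, and Lemma 2.1(a) and (c) give
$$\Psi_p-\tfrac12\|w\|^2=\tfrac12\sum_{i\in K}\tilde r_i^2+\sum_{i\notin K}\psi_p(x_i,y_i)+O(E)=O(\|\tilde g\|^2+E).$$
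The right side is $O(\|\nabla\Psi_p\|^{(p-1)/p})$, which proves (b).

For (c) and (d), it suffices to consider a subsequence along which $x/\|x\|\to d$.

(d) Since $r$ is bounded and $\|x\|\to\infty$, we have $\min\{d,Md\}=0$. Hence $d\ge0$, $d\in Z$ and $M^Td=-Md\le0$. In particular, $(Md,d)\in\mathcal N$. Let $D=d+Md=\lim z/\|x\|$. For large $k$, (6) gives
$$q^Td=(Md)^Tx+d^Ty=D^Tr.$$
Now $r\to w$, while $(Md)_i=0$ on $I$ and $d_i=0$ on $J$. Thus $q^Td=d^Tv^*+(Md)^Tu^*$, which is the stated formula.

(c) For large $k$, we have $d^T\nabla\Psi_p=d^Tu+(Md)^Tv=\sum_{D_i>0}D_if_i$. If $D_i>0$, then $D_i=(1+o(1))z_i/\|x\|$. So (9) gives
$$-d^T\nabla\Psi_p\le\frac{\kappa_p+o(1)}{\|x\|}\sum_{i\in K}w_i^2\tau_i^{p-1}+o(\|x\|^{-p}).$$
By Hölder's inequality, (11), and $\|w\|^2=\|v^*\|^2(1+\|Mh\|^2)$,
$$\sum_{i\in K}w_i^2\tau_i^{p-1}\le S^{1-1/p}\|w\|^{2/p}\le\frac{\theta\,S\,\|x\|}{\|v^*\|}.$$
With (10) and part (a), this yields $-d^T\nabla\Psi_p\le-\theta h^T\nabla\Psi_p+o(\|\nabla\Psi_p\|)$. Replacing $d$ by $x/\|x\|$ changes the left side by $o(\|\nabla\Psi_p\|)$. □

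To close this section, we bound the length of a trajectory linearly in the size of the region it visits.

**Proposition 3.2** *Let $M$ be positive semidefinite and $p>1$. There are $c,C>0$, depending on $(M,q,p)$, such that the following hold.*

**(a)** *If $\gamma_0\le\Psi_p(x)\le\gamma_1$, then*
$$\|\nabla\Psi_p(x)\|\ge c\max\big\{(1+\|x\|)^{-p},\ \operatorname{dist}(\Psi_p(x),\Gamma)^{p/(p-1)}\big\}.$$

**(b)** *Every arc of a trajectory contained in $\{\|x\|\le R\}$ has length at most $C(1+R)$.*

**Proof.** (a) Otherwise the ratio of $\|\nabla\Psi_p\|$ to the maximum tends to zero along some sequence. The maximum is bounded, so $\nabla\Psi_p\to0$. Along a subsequence $g\to g^*\in G$, and $g^*\ne0$ because $\Psi_p\ge\gamma_0$. This contradicts Lemma 3.3(a) and (b).

(b) On the ball we have $\sqrt{\Psi_p}\le C(1+R)$. So (7) bounds the parts of the arc with energy above $\gamma_1$ or below $\gamma_0$. By (5) and part (a), the remaining part has length at most
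$$\frac{2|\Gamma|}{c}\int_0^\infty\frac{ds}{\max\{(1+R)^{-p},\,s^{p/(p-1)}\}}=\frac{2|\Gamma|\,p}{c}\,(1+R).\qquad\square$$

## 4 Convergence of the trajectory

Lemma 3.3(c) suggests that a trajectory can escape only in directions $d$ with $h^Td\ge1/\theta$. We first show that such directions are certificates of infeasibility when $p\ge\nu(M)^2$. The estimate needed is in the spirit of Wielandt's inequality.

**Lemma 4.1** *Let $M$ be positive semidefinite, $p>1$ and $p\ge\nu(M)^2$. If $h,d\in Z$ are unit vectors with $h^Td\ge(1+\|Mh\|^2)^{-1/p}$, then $h^Td+(Mh)^TMd>0$.*

**Proof.** Put $s=\|Mh\|^2\le p$. Write $d=(h^Td)(h+e)$ with $e\in Z$ and $e\perp h$. Then $\|e\|^2\le(1+s)^{2/p}-1$. It suffices to show that $X=((Mh)^TMe)^2$ is less than $(1+s)^2$.

The form $p\,a^Tb-(Ma)^TMb$ is positive semidefinite on $Z$. The Cauchy-Schwarz inequality, for the Euclidean inner product and for this form, gives
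$$X\le s\|Me\|^2,\qquad X\le(p-s)\big(p\|e\|^2-\|Me\|^2\big).$$
Multiplying these by $p-s$ and $s$, respectively, and adding, we obtain
$$X\le s(p-s)\|e\|^2\le s(1-s/p)\,Q(p),\qquad Q(p)=p\big((1+s)^{2/p}-1\big).$$
The function $Q$ is nonincreasing. If $p\le4$, then $s(1-s/p)\le1$ and $Q(p)\le Q(1)<(1+s)^2$. If $p\ge4$, then $Q(p)\le4(\sqrt{1+s}-1)\le1+s$, so $X\le s(1+s)$. □

**Lemma 4.2** *Let $M$ and $p$ be as in Lemma 4.1. Let $x^k:[a_k,b_k]\to\mathbb R^n$ be arcs of trajectories, and let $R_k$ be the largest norm on the $k$-th arc. Suppose that the energies $\Psi_p(x^k(a_k))$ are bounded and*
$$\Psi_p(x^k(a_k))-\Psi_p(x^k(b_k))\to0,\qquad \frac{1+\|x^k(a_k)\|}{R_k}\to0.$$
*Then, along a subsequence, $\|x^k(b_k)\|\to\infty$ and $x^k(b_k)/\|x^k(b_k)\|$ tends to a certificate of infeasibility.*

**Proof.** The lengths of the arcs tend to infinity. By Lemma 2.1(d), $\nabla\Psi_p$ is uniformly continuous on a level set containing all of them. Suppose that $\|\nabla\Psi_p\|\ge\eta>0$ somewhere on the $k$-th arc, with $k$ large. Then $\|\nabla\Psi_p\|\ge\eta/2$ on a subarc of a positive length independent of $k$. By (5), the energy drops by a fixed positive amount there. Hence $\nabla\Psi_p\to0$ uniformly on the arcs.

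By Lemma 3.2, $\operatorname{dist}(g,G)\to0$ uniformly on the arcs. The arcs are connected and $G$ is finite. So, along a subsequence, $g$ tends uniformly to a single $g^*\in G$. If $g^*=0$, the arcs eventually have energy below $\gamma_0$ and length at most $\sqrt2$, which is impossible.

Thus Lemma 3.3 applies, with the same $h$ and $\theta$, to every choice of one point from each arc. It follows that there are $\varepsilon_k\to0$ such that, everywhere on the $k$-th arc and for large $k$,
$$h^T\dot x>0,\qquad \frac d{dt}\|x\|\le\theta\,h^T\dot x+\varepsilon_k\|\dot x\|.$$
Integrate from $a_k$ to a time at which the norm equals $R_k$. Since $h^Tx$ is increasing, Proposition 3.2(b) gives
$$R_k\le\theta\,h^Tx^k(b_k)+(1+\theta)\|x^k(a_k)\|+C\varepsilon_k(1+R_k).$$
Hence $\theta\,h^Tx^k(b_k)\ge(1-o(1))R_k$. Therefore $\|x^k(b_k)\|\to\infty$, and every accumulation point $d$ of the normalized endpoints satisfies $h^Td\ge1/\theta$. By Lemmas 3.3(d) and 4.1, $d$ is a certificate. □

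We can now prove the main theorem.

**Theorem 4.1** *Let $M$ be positive semidefinite, and let $p>1$ satisfy $p\ge\nu(M)^2$. This holds in particular if $p\ge\|M\|^2$.*

**(a)** *Suppose that the LCP is feasible. Then there is $C=C(M,q,p)$ such that every trajectory of (3) has length at most $C(1+\|x_0\|)$ and converges to a solution $x^*$. Moreover,*
$$\|x(t)-x^*\|\le\sqrt2\,\exp\!\big(-\tfrac12\delta^2\sigma_p^2(t-T)\big)\qquad\text{for } t\ge T=C(1+\|x_0\|)^{p+1}.$$

**(b)** *Suppose that the LCP is infeasible. Then $\|x(t)\|\to\infty$ along every trajectory, and every accumulation point of $x(t)/\|x(t)\|$ as $t\to\infty$ is a certificate of infeasibility.*

**Proof.** (a) We claim that $\sup_t\|x(t)\|\le C(1+\|x_0\|)$ for all trajectories. By (7), the part of a trajectory with energy above $\gamma_1$ has length at most $C(1+\|x_0\|)$. So it suffices to prove the claim when $\Psi_p(x_0)\le\gamma_1$.

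If the claim fails, then for each $k\ge2$ some such trajectory leaves the ball of radius $k^k(1+\|x_0\|)$. Consider the first times at which its norm equals $k^j(1+\|x_0\|)$, for $j=0,\dots,k$. They delimit $k$ arcs, and on one of these the energy drops by at most $\gamma_1/k$. The arcs chosen in this way satisfy the hypotheses of Lemma 4.2. That lemma produces a certificate of infeasibility, a contradiction.

By the claim and Proposition 3.2(b), the length of the trajectory is at most $C(1+\|x_0\|)$. As long as the energy is at least $\gamma_0$, Proposition 3.2(a) and (7) show that the speed is at least $c(1+\|x_0\|)^{-p}$. Hence the energy is at most $\gamma_0$ by time $C(1+\|x_0\|)^{p+1}$, and (8) completes the proof.

(b) By Proposition 3.1, the trajectory is unbounded. Given $b_k\to\infty$, choose $a_k\le b_k$ tending to infinity so slowly that
$$1+\max_{t\le a_k}\|x(t)\|=o\Big(\max_{t\le b_k}\|x(t)\|\Big).$$
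Since the energy converges, Lemma 4.2 applies to the arcs over $[a_k,b_k]$. As the sequence $b_k$ was arbitrary, both assertions follow. □

**Remark 4.1**

**(a)** Multiplying $(M,q)$ by a positive number does not change the solutions. Thus, for any prescribed $p>1$, the network handles every positive semidefinite LCP once the data are scaled so that $\|M\|\le\sqrt p$.

**(b)** The constants $C$ and $\delta$ come from compactness arguments and are not explicit. The condition on $p$ is explicit and involves neither $q$ nor $n$.

We turn to small $p$. Here neither monotonicity nor a bound on $\|M\|$ is needed.

**Theorem 4.2** *Let $M$ be row sufficient and let the LCP be feasible. There are $c>0$ and $p_0>1$, depending only on $(M,q)$, with the following property. For $1<p\le p_0$, every trajectory with*
$$\|x_0\|\le\exp\big(c/(p-1)\big)$$
*converges exponentially to a solution.*

**Proof.** Let $\bar x$ be feasible, and put $\bar y=M\bar x+q$, $B=\max\{1,\|\bar x\|_\infty,\|\bar y\|_\infty\}$ and $\varepsilon=p-1$. Let $\Lambda\ge4eB$. We first show that

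$$u_i\bar x_i+v_i\bar y_i\le\psi_p(x_i,y_i)+8B^2\varepsilon^2\ln^2\Lambda\qquad\text{whenever }|x_i|+|y_i|\le\Lambda. \tag{12}$$

By Lemma 2.1(b), the left side is nonpositive unless $x_i,y_i>0$. By symmetry, we may assume that $(x_i,y_i)=(a,b)$ with $a\ge b>0$. In the notation of (4), $0\le1-\xi\le1-\zeta$, so the left side is at most $2B(1-\zeta)|\phi_p|$.

If $b\ge4B$, this is at most $\psi_p$, because $|\phi_p|\ge(1-\zeta)b$. If $b<4B$, we use
$$1-\zeta\le\varepsilon\ln(N/b),\qquad (1-\xi)a\le\varepsilon a\ln(N/a)\le\varepsilon(N-a)\le\varepsilon b.$$
By (4), these give $(1-\zeta)|\phi_p|\le\varepsilon^2b\ln^2(e\Lambda/b)$. The last expression increases with $b$ on $(0,\Lambda/e]$, so it is at most $4B\varepsilon^2\ln^2\Lambda$. This proves (12).

Let $\mathcal B$ be the closed ball with center $\bar x$ and radius $(\Lambda-2B)/(1+\|M\|)$. On $\mathcal B$, we have $|x_i|+|y_i|\le\Lambda$ for all $i$. So Lemma 2.1(a) and (12) give
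$$(x-\bar x)^T\nabla\Psi_p(x)=2\Psi_p(x)-u^T\bar x-v^T\bar y\ge\Psi_p(x)-8nB^2\varepsilon^2\ln^2\Lambda.$$

Recall that $\gamma$ does not depend on $p$. Choose $c>0$ with $32nB^2c^2<\gamma$, and take $\Lambda=\exp(2c/\varepsilon)$. For small $\varepsilon$, we have $\Lambda\ge4eB$, and $\mathcal B$ contains all points of norm at most $\exp(c/\varepsilon)$.

Suppose that a trajectory starting in $\mathcal B$ falls under case (b) of Proposition 3.1. Its energy is always at least $\gamma$, so its distance to $\bar x$ strictly decreases whenever it is in $\mathcal B$. It therefore never leaves $\mathcal B$, contradicting its unboundedness. Hence case (a) holds. □

## 5 Examples

In this section we show that the preceding results are sharp. We start with the two estimates of speed.

**Example 5.1** Let $n=1$.

For $F(x)=x$ and $x_0>0$, the trajectory is $x(t)=x_0\exp(-\sigma_p^2t)$. Thus the dependence of the rate on $p$ in Proposition 3.1 is attained.

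For $F(x)\equiv1$, Theorem 4.1 applies for every $p$, and the only solution is $0$. Lemma 2.1(c) gives $|\dot x|\le4x^{-p}$ for $x\ge1$. Going from $x_0>2$ to $2$ therefore takes time at least $(x_0^{p+1}-2^{p+1})/(4(p+1))$. So the exponent $p+1$ in Theorem 4.1 cannot be lowered.

**Example 5.2** For $P\ge4$, let $\alpha=P^{-1/2}$ and
$$A=\begin{pmatrix}1&\alpha\\20&201/\alpha\end{pmatrix},\qquad s^*=\begin{pmatrix}-1\\ \alpha/10\end{pmatrix},\qquad \lambda^*=As^*=\begin{pmatrix}-1+\alpha^2/10\\ 1/10\end{pmatrix}.$$
Put $\mathbf c=s^*+A^T\lambda^*$ and $\mathbf 1=(1,1)^T$. Then $\mathbf c_1=\alpha^2/10>0$ and $\mathbf c_2>0$. Consider the linear program
$$\min\{\mathbf c^TX:\ AX+\mathbf 1\ge0,\ X\ge0\}.$$
Its optimality conditions form an LCP in $x=(X,\lambda)\in\mathbb R^4$ with
$$M=\begin{pmatrix}0&-A^T\\A&0\end{pmatrix},\qquad q=\begin{pmatrix}\mathbf c\\ \mathbf 1\end{pmatrix}>0.$$
Since $x^T(Mx+q)=q^Tx$, the origin is the only solution. The Frobenius norm of $A$ gives $\|M\|\le202\sqrt P$.

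**Theorem 5.1**

**(a)** *For any $p>1$, take $P=\max\{p,4\}$ in Example 5.2, so that $\|M\|\le404\sqrt p$. There is a nonempty open set of initial states from which every trajectory of (3) tends to infinity.*

**(b)** *For the fixed problem with $P=4$, there is an absolute constant $C$ such that, for every $p\in(1,4]$, this set contains points of norm at most $\exp(C/(p-1))$.*

**Proof.** Put $z=(X,\ AX+\mathbf 1)$ and $w=(\mathbf c-A^T\lambda,\ \lambda)$. By symmetry of $\psi_p$, we have $\Psi_p=\sum_{i=1}^4\psi_p(z_i,w_i)$. With $(U_i,V_i)=\nabla\psi_p(z_i,w_i)$, the network reads
$$\dot x_1=-U_1-U_3-20U_4,\qquad \dot x_2=-U_2-\alpha U_3-\frac{201}{\alpha}U_4,\qquad \dot\lambda=A\binom{V_1}{V_2}-\binom{V_3}{V_4}.$$
Let $\vartheta=x_2/(\alpha x_1)$. For $\eta\in(0,1]$ and large $R$, define
$$\mathcal T=\{x_1\ge R,\ \ \tfrac14\le\vartheta\le1,\ \ \|\lambda-\lambda^*\|\le\eta\}.$$
We show that $\mathcal T$ is forward invariant. All constants below depend only on $P$.

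On $\mathcal T$, we have $w=(s^*,\lambda^*)+O(\eta)$ and $|w_i|/z_i\le C_0/R$. Take $R\ge C_0$ and put $E=(C_0/R)^{p-1}$. Lemma 2.1(c) gives

$$\dot\lambda=-(I+AA^T)(\lambda-\lambda^*)+O(E),\qquad \frac{x_1^p}{\kappa_p}U_i=\bar U_i+O(\eta+R^{-1}+E), \tag{13}$$

where
$$\bar U_1=-1,\qquad \bar U_2=\frac{\alpha}{10}(10\vartheta)^{-p},\qquad \bar U_3=-\omega,\qquad \bar U_4=\frac1{10}(200+2010\vartheta)^{-p},$$
and $\omega=(1-\alpha^2/10)^{p+1}(1+\alpha^2\vartheta)^{-p}\in(0,1)$.

Since $\vartheta\ge\frac14$ and $P\cdot702^{1-p}\le4$,
$$\frac{\bar U_2}{\alpha}\le0.04,\qquad 20\,\bar U_4<0.01,\qquad \frac{201\,\bar U_4}{\alpha^2}\le\frac{20.1}{702}\,P\cdot702^{1-p}<0.12.$$
Thus, up to errors $O(\eta+R^{-1}+E)$,
$$\frac{x_1^p}{\kappa_p}\,\dot x_1\in[\omega+0.99,\ \omega+1],\qquad \frac{x_1^p}{\kappa_p}\,\frac{\dot x_2}{\alpha}\in[\omega-0.16,\ \omega].$$

Now $x_1\dot\vartheta=\dot x_2/\alpha-\vartheta\dot x_1$. At $\vartheta=\frac14$, we have
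$$\omega\ge\Big(1-\frac{p+1}{10P}\Big)e^{-1/4}\ge\frac78e^{-1/4}>\frac23.$$
Up to the same errors, the quantity $x_1^{p+1}\dot\vartheta/\kappa_p$ is therefore at least $(3\omega-1)/4-0.16>0.09$ at $\vartheta=\frac14$. It is at most $-0.99$ at $\vartheta=1$.

Fix $\eta$ small, and then choose $R$ so that $R^{-1}+E$ is small compared with $\eta$. The signs of $\dot\vartheta$ just found then hold on the two faces, and $\dot x_1\ge\frac12\kappa_px_1^{-p}$ throughout $\mathcal T$. By (13), $\|\lambda-\lambda^*\|$ strictly decreases when it equals $\eta$. So the vector field points strictly inward on every face of $\mathcal T$. Every trajectory starting in $\mathcal T$ stays there, and $x_1(t)\to\infty$. This proves (a).

For $P=4$, the required smallness of $\eta$ and of $R^{-1}+(C_0/R)^{p-1}$ is uniform in $p\in(1,4]$. Hence $R=\exp(C_1/(p-1))$ suffices, for an absolute constant $C_1$. This proves (b). □

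**Remark 5.1**

**(a)** Let $L(p)$ be the supremum of those $L$ for which all trajectories converge for every feasible positive semidefinite LCP with $\|M\|\le L$, in every dimension. Theorems 4.1 and 5.1 give
$$\sqrt p\le L(p)\le404\sqrt p\qquad\text{for all }p>1.$$

**(b)** For the single linear program with $P=4$, consider the largest ball about the solution from which all trajectories converge. Its radius is $\exp(\Theta(1/(p-1)))$ as $p\downarrow1$, is finite for $1<p\le4$, and is infinite for $p\ge404^2$. In particular, it is not monotone in $p$.

The last example shows that linearity of $F$ is needed in Theorem 4.1.

**Example 5.3** Let $\ell\in(0,1]$, and put
$$\beta=\frac{\ell^2}{16},\qquad m=\binom{-1-\beta}{1-\beta},\qquad \mathbf c=\binom{1+\ell^2}{-1-\ell^2/2}.$$
For $s_0$ large enough, there are smooth functions $\chi,\mu:\mathbb R\to\mathbb R$ with derivatives in $[0,\ell]$ such that

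- $\chi(0)=1+3\ell^2/4$, and $\chi(s)=0$ for $s\le-s_0$;
- $\mu(0)\ge-\ell^2/8$, and $\mu(s)=-1/\ln s$ for $s\ge s_0$.

With $X=(x_1,x_2)^T$, define
$$H(X)=\mathbf c+\chi(m^TX)\,m+\mu(x_1+x_2)\,\mathbf 1,\qquad F(x)=\big(H_1(X)-\ell x_3,\ \ H_2(X),\ \ \ell x_1+1\big)^T.$$

**Theorem 5.2** *The mapping $F$ of Example 5.3 is smooth and monotone, has Lipschitz constant at most $6\ell$, and satisfies $F(0)>0$. The origin is the only solution of (1). For every $p>1$, there is a nonempty open set of initial states from which every trajectory of (3) tends to infinity.*

**Proof.** The Jacobian of $F$ is the sum of a symmetric positive semidefinite matrix of norm at most $5\ell$ and a skew-symmetric matrix of norm $\ell$. Both components of $H(0)$ equal $\ell^2/4-\beta\chi(0)+\mu(0)>0$, so $F(0)>0$. If $x$ is a solution, monotonicity gives $0\le x^T(F(x)-F(0))=-x^TF(0)$, and hence $x=0$.

Fix $p$, put $s=x_1+x_2$, and let
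$$\mathcal T=\{s\ge R,\ \ |x_1-x_2|\le\beta s/2,\ \ |x_3-\ell|\le\ell/4\}.$$
For large $R$, we have $m^TX\le-\beta s/2<-s_0$ on $\mathcal T$, so the term containing $\chi$ vanishes there. The quantities $x_1,x_2,F_3$ are of order $s$, while $F_1,F_2,x_3$ are bounded.

Write $(u_i,v_i)=\nabla\psi_p(x_i,F_i(x))$. By Lemma 2.1(c), uniformly on $\mathcal T$ as $R\to\infty$,
$$u_1,u_2,v_3=O(s^{-p}),\qquad v_1=1-\ell(x_3-\ell)+o(1),\qquad v_2=-1-\ell^2/2+o(1),\qquad u_3=x_3+o(1).$$
Since $\mu'(s)=1/(s\ln^2s)$, we have $s^{-p}=o(\mu'(s))$. Consequently
$$\dot X=-\binom{u_1+\ell v_3}{u_2}-\mu'(s)(v_1+v_2)\mathbf 1=\mu'(s)\big(\omega\mathbf 1+o(1)\big),$$
where $\omega=\ell^2/2+\ell(x_3-\ell)\ge\ell^2/4$. Also
$$\dot x_3=\ell v_1-u_3=-(1+\ell^2)(x_3-\ell)+o(1).$$
For large $R$, the vector field therefore points strictly inward on every face of $\mathcal T$, and $\dot s\ge c/(s\ln^2s)$ on $\mathcal T$. Thus $\mathcal T$ is forward invariant and $s(t)\to\infty$. □

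## 6 Conclusions

For linear complementarity problems, we have determined how $p$ affects the network of [5]. Both experimental rules of thumb have rigorous counterparts. For feasible row sufficient problems, the guaranteed exponential rate grows like $(2-2^{1/p})^2$, and the guaranteed region of convergence grows like $\exp(c/(p-1))$ as $p\downarrow1$. Convergence from *all* initial states behaves differently. For feasible positive semidefinite problems it is secured by a large $p$, namely $p\ge\|M\|^2$, and in the worst case this order is necessary. Since the transient can last a time of order $\|x_0\|^{p+1}$, these results favor scaling the data and keeping $p$ moderate.

We have not determined the exact value of $L(p)$. It also remains open which additional assumptions restore global convergence for nonlinear monotone problems with unbounded level sets.
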